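# Continuous symmetry in space and time: phase transitions of sequential hard core processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov sequential spatial process, the interaction of two points may depend on which came first. We show that this has large scale consequences, already for hard core models with finitely many types. If three colours of equal activity exclude each other cyclically, the order of arrival generates an exact circle symmetry. In dimension $d\ge3$, the pressure of this model fails to be twice differentiable at every sufficiently large common activity. For a specially designed model with more types and suitably large activities, the symmetry is broken when $d\ge3$: there is a continuum of ergodic Gibbs states with different type intensities. With two colours and exclusion in one direction only, the Gibbs state is unique at all activities and in all dimensions.

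## 1. From point processes to rotators, and on to sequences

A Markov model is specified locally, and a basic question is whether its local rules can produce dependence over long distances. This paper takes up that question for random sequences of points.

### 1.1. Markov point processes

The standard example is the *Widom–Rowlinson model*, in which points of two colours must stay at distance more than one from the other colour. If $d\ge2$ and the common activity is large, there is one phase dominated by each colour [3, 25]. Similar results hold for more colours [16] and for some models without symmetry [7]. Each of these results exhibits a finite number of phases.

### 1.2. Rotators

New phenomena appear when each site carries an angle. At low temperature, the *XY model* has a circle of phases if $d\ge3$ [13] and polynomially decaying correlations if $d=2$ [14, 23]. For extensions to random graphs, see [5, 9]. Rounding the angles gives a finite state lattice model with a continuum of phases, though with an effective interaction that is only known to be summable [11, Thm. 2.3].

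Hard constraints on the angles are less well understood. Aizenman [2] proved slow decay on the square lattice for constraints so tight that vortices cannot occur.

### 1.3. Markov sequential spatial processes

Van Lieshout [21] introduced a Markov property for finite sequences of marked points, based on a neighbour relation that need not be symmetric. She proved a factorisation theorem and gave a dynamic representation. We are not aware of results on phase transitions that exploit the lack of symmetry. We prove three.

* Take three colours of equal activity, and forbid a point to arrive near an earlier point of the preceding colour. For $d\ge3$ and *every* large activity, the variance of a difference of colour counts grows faster than the volume, and the pressure is singular (Theorem 1).
* For a model built from the same rule, with finitely many types and suitably large activities, there is a continuum of phases if $d\ge3$. In the plane, the corresponding variance lies between $cL^3$ and $CL^{4-\eta}$ on tori of side $L$ (Theorem 2).
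* If the Widom–Rowlinson exclusion is imposed in one temporal direction only, the phase transition disappears altogether (Theorem 3).

All three models are isotropic, pairwise and of finite range, and none has continuous marks. The angle behind the first two results is made out of the order of the points. A related rotation of cyclically ordered three-colour sequences, without space, occurs in the ABC model [12].

For the three-colour model we do not decide whether the symmetry is broken. The model of Theorem 2 is designed to make this provable, and it has very many types.

## 2. Definitions and notation

Write $|W|$ for the volume of $W$ and $b_d$ for that of the unit ball, and put $\sigma=1/(2\sqrt d)$. Positive constants $c,C$ may change from line to line.

**Definition 1.** Let $M$ be a finite set of types, with activities $z_a\ge0$ and radii $r(a,b)\ge0$. Let $D$ be a bounded Borel subset of $\mathbb R^d$ or a flat torus. The *sequential hard core process* $\mathbb P_D$ gives the sequence $((x_1,a_1),\dots,(x_n,a_n))$ the weight

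$$\frac1{Z_D\,n!}\prod_{i=1}^n\Big[z_{a_i}\prod_{j<i}\mathbf 1\{|x_i-x_j|>r(a_i,a_j)\}\Big]\,dx_1\cdots dx_n, \tag{1}$$

where $Z_D$ is the normalising constant.

This is a locally stable pairwise interaction model as in [21, Example 3]. It is Markov for the relation $(x,a)\sim(y,b)\Leftrightarrow|x-y|\le r(a,b)$.

Attach to the $n$ points, in increasing order, $n$ independent uniform *times* in $[0,1)$. The result is a Poisson process on $D\times M\times[0,1)$ with intensities $z_a$, conditioned on the event that all pairs obey the rule in (1). Since $Z_D$ is increasing in $D$ and submultiplicative over disjoint unions, the *pressure*

$$p\big((z_a)_{a\in M}\big)=\lim_{L\to\infty}L^{-d}\log Z_{[0,L]^d}$$

exists.

A *Gibbs state* is a point process on $\mathbb R^d\times M\times[0,1)$ whose conditional law in each bounded region, given the outside, is that Poisson process conditioned to obey the rule. A *phase* is a stationary ergodic Gibbs state.

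We use the following standard facts for repulsive interactions of finite range [6, 16, 17, 24].

* All these laws are stochastically dominated by the unconditioned Poisson process.
* They satisfy the Georgii–Nguyen–Zessin (GNZ) formula.
* Processes on growing tori have subsequential local limits, and these are stationary Gibbs states.
* The ergodic components of a stationary Gibbs state are almost surely phases.

**Example 1 (Rock, paper, scissors).** The types are three *colours*, $M=\mathbb Z/3\mathbb Z$. Put $r(a+1,a)=1$ and let all other radii be zero. Thus a point of colour $a+1$ may not arrive within distance one of an earlier point of colour $a$. We call this the *cyclic rule*.

**Example 2 (Hosts and guests).** Fix an integer $K>(1+16/\sigma)^d$. A *host* has a colour, a kind $k\in\{1,\dots,K\}$ and activity $z$. A *guest* has a colour, an unordered pair $\{k,l\}$ of distinct kinds and activity $\zeta$. There are three rules.

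* Any two hosts must be more than $\sigma/4$ apart.
* Hosts of the same kind must be more than $2$ apart.
* The cyclic rule applies between a guest with pair $\{k,l\}$ and the hosts of kinds $k$ and $l$.

Let $\mathbb T=\mathbb R/3\mathbb Z$, and write $\|\theta\|$ for the distance from $\theta\in\mathbb T$ to zero. To a point of colour $a$ and time $s$, assign the *angle* $\theta=a+s\in\mathbb T$.

**Lemma 1.** *Two points within distance one, with different times, obey the cyclic rule if and only if their angles satisfy $\|\theta-\theta'\|\le1$.*

*Proof.* For equal colours, both conditions hold. Otherwise we may write $\theta=a+s$ and $\theta'=a+1+s'$. The difference $1+s'-s$ lies in $(0,2)$, and its distance to $3\mathbb Z$ exceeds one exactly when $s'>s$. □

Hence, if the activities do not depend on colour, the rotations $\theta\mapsto\theta+\alpha$ and the reflection $\theta\mapsto-\theta$ preserve $\mathbb P_D$ in both examples, and they map phases to phases. In terms of sequences, a small rotation moves the last few points to the front and raises their colours by one.

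The *contrast* $\Delta(W)$ is the number of points of colour $0$ in $W$ minus the number of colour $2$. In Example 2, only hosts are counted. Almost surely,

$$\Delta(W)=\sum_{x_i\in W}g(\theta_i),\qquad g=\mathbf 1_{(0,1)}-\mathbf 1_{(-1,0)}.$$

It has mean zero when the activities do not depend on colour.

## 3. A half-line of singularities

This section is devoted to Example 1.

**Theorem 1.** *Consider Example 1 in dimension $d\ge3$. There are positive constants $z_*,L_0,h_0,c$, depending only on $d$, such that the following holds for every $z\ge z_*$.*

*(a) If all activities equal $z$, $D\subset\mathbb R^d$ is a bounded Borel set and $W\subseteq D$ is a cube of side $L\ge L_0$, then*

$$\operatorname{Var}\Delta(W)\ge c\,(L/\log L)^{2d-2}.$$

*(b) For $0<|h|\le h_0$,*

$$p(ze^h,z,ze^{-h})-p(z,z,z)\ge c\,|h|^{d/(d-1)}\,\big|\log|h|\big|^{-d}.$$

*In particular, $p$ is not twice differentiable at $(z,z,z)$.*

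*If instead all activities equal $z<1/(3b_d)$, then $\operatorname{Var}\Delta(W)\le 3z|W|/(1-3zb_d)$.*

As in [2], we look for a large connected set of points with nearly equal angles. The obstacle is that the angles can wind around gaps in the pattern. We show that such defects are rare, and that for $d\ge3$ a large simply connected set avoids them all.

### 3.1. Reflections

The next lemma is a special case of the cluster representation and the monotonicity theorem in [4]. We include the short proof.

**Lemma 2.** *Condition finitely many independent uniform angles on constraints $\|\theta_i-\theta_j\|\le t_{ij}$, with $t_{ij}>0$, for some pairs $i,j$. Write $\theta_i=\pm u_i$ with $u_i=\|\theta_i\|$. Call a constrained pair a bond if $\|u_i+u_j\|>t_{ij}$.*

*(i) Given $(u_i)$, the signs are constant on each cluster of bonds. The cluster signs are independent and symmetric.*

*(ii) For all $i,j$ and $0<\eta\le3/2$, we have $\mathbb P(\|\theta_i-\theta_j\|\le\eta)\ge2\eta/3$.*

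*Proof.* The distance between $\theta_i$ and $\theta_j$ is $|u_i-u_j|$ for equal signs, and $\|u_i+u_j\|\ge|u_i-u_j|$ for opposite signs. So a bond forces equal signs, and the other constraints do not restrict the signs. This proves (i).

For $i\ne j$, let $q$ be the density of $\theta_i-\theta_j$, which is even. Let $g_1,g_2$ be bounded odd functions that are non-negative on $(0,3/2)$. By (i) and rotation invariance,

$$0\le\mathbb E\,g_1(\theta_i)g_2(\theta_j)=\frac23\int_0^{3/2}\!\!\int_0^{3/2}g_1(u)g_2(v)\,[q(u-v)-q(u+v)]\,du\,dv .$$

Thus $q(s)\ge q(t)$ for almost all $0<s<t<3/2$, which gives (ii). □

### 3.2. Good cells

Partition space into *cells*, half-open cubes of side $\sigma$ aligned with $W$. Points in equal or touching cells are within distance one of each other.

Finitely many angles with pairwise distances less than one lie in an arc of length less than one. Indeed, lift them to $(\theta_1-1,\theta_1+1)$. Their differences are then less than $2$, hence less than $1$. Almost surely, this applies to the angles in any two equal or touching cells.

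Divide $\mathbb T$ into $60$ *small arcs* of length $1/20$. A cell is *good* if its angles occupy at least $19$ small arcs, and *bad* otherwise.

The shortest arc containing the angles of a good cell has length in $[0.85,1)$. It meets at most $21$ small arcs, of which at most two are unoccupied. So the cell contains a point whose angle is within $0.1$ of the midpoint of that arc. Choose one such point as the *representative* of the cell. The midpoints for two touching good cells are within $0.15$ of each other. Therefore

$$\text{representatives of touching good cells have angles within }0.35\text{ of each other.} \tag{2}$$

**Lemma 3.** *Let $\epsilon>0$. If the common activity $z$ is large enough, depending only on $d$ and $\epsilon$, then any $k$ given cells contained in $D$ are all bad with probability at most $\epsilon^k$.*

*Proof.* Let $\mathcal S$ be the set of these cells and $U$ their union. The angles of a bad cell lie in some $18$ small arcs. Dropping all constraints that involve points of $U$, we bound the probability by

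$$\frac{Z_{D\setminus U}}{Z_D}\,\big(2^{60}e^{0.9z\sigma^d}\big)^k. \tag{3}$$

It remains to bound $Z_D$ from below. Let $A$ be the number of cells within distance one of a given cell, itself included. Let $\mathcal N$ be the set of cells within distance one of a cell of $\mathcal S$, so that $|\mathcal N|\le Ak$. Put $\eta=1/80$. Fix the locations of the points outside $U$, and let $V$ be the volume of the set of their admissible angle vectors.

Give each $Q\in\mathcal N$ an auxiliary angle $\xi_Q$, constrained to be within $1/2+\eta$ of the angles of all the fixed points in $Q$. Those angles lie in an arc of length one, so the enlarged admissible set has volume at least $(2\eta)^{|\mathcal N|}V$.

Now impose, one at a time, the constraints $\|\xi_Q-\xi_{Q'}\|\le\eta$ for $Q\in\mathcal S$ and $Q'$ within distance one of $Q$. There are at most $Ak$ of them. By Lemma 2(ii), each retains at least a fraction $2\eta/3$ of the volume. Projecting out the auxiliary angles, we find that the angle vectors for which a suitable $(\xi_Q)$ exists have volume at least $(2\eta/3)^{2Ak}V$.

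For such a vector, fix $(\xi_Q)$. In each $Q\in\mathcal S$, place any number of points with angles within $1/2-2\eta$ of $\xi_Q$. By the triangle inequality, no constraint is violated. These angles range over an arc of length $0.95$, so integration over the outside locations gives

$$Z_D\ge Z_{D\setminus U}\,\big(120^{-2A}e^{0.95z\sigma^d}\big)^k .$$

Insert this in (3). □

### 3.3. A skeleton that avoids the bad cells

For the constructions in this subsection, use coordinates in which cells are unit cubes and $W\supseteq[0,n)^d$, with $n=\lfloor L/\sigma\rfloor$ large. Only cells in $[0,n)^d$ are considered. Put

$$t=\log(2n^d),\qquad \ell=\lceil2t\rceil,\qquad m=\lfloor n/\ell\rfloor-1 .$$

The following construction is a variant of Lipschitz percolation [8].

**Lemma 4.** *If $z\ge z_*(d)$, then with probability at least $1/2$ there is a $\frac12$-Lipschitz map $F:\mathbb R^d\to[0,t]^d$ such that, for $x$ in any bad cell, no coordinate of $x-F(x)$ belongs to $\ell\mathbb Z$.*

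*Proof.* Put $\kappa=1/(2\sqrt d)$. Let $X$ be the maximum of zero and of

$$2k-\kappa\sum_{j<k}\operatorname{dist}(B_j,B_{j+1})$$

over all sequences $B_1,\dots,B_k$ of distinct bad cells. Let $A'=\sum_Be^{-\kappa\operatorname{dist}(B_0,B)}$, summed over all cells of $\mathbb R^d$ for a fixed cell $B_0$. Apply Lemma 3 with $\epsilon e^2A'=1/2$. A union bound gives

$$\mathbb P(X>t)\le n^de^{-t}\sum_{k\ge1}(\epsilon e^2A')^k=\tfrac12 .$$

Suppose $X\le t$. To construct the $i$th coordinate $f$ of $F$, start from $f=0$. As long as some bad cell $B$ contains a point $y$ with $y_i-f(y)\in\ell\mathbb Z$, *use* $B$: replace $f$ by

$$x\mapsto\max\{f(x),\ f(y)+2-\kappa\operatorname{dist}(x,B)\}.$$

The function increases and remains $\kappa$-Lipschitz. By induction, each positive value $f(x)$ is at most

$$2k-\kappa\sum_{j<k}\operatorname{dist}(B_j,B_{j+1})-\kappa\operatorname{dist}(B_k,x)$$

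for some cells $B_1,\dots,B_k$ used at different steps. So $f\le t$ as long as no cell has been used twice.

Suppose $B$ was used with $y_i-f(y)=j\ell$. From then on, while $f\le t$, every $x\in B$ satisfies

$$(j-1)\ell<j\ell-1-t\le x_i-f(x)\le j\ell-1 .$$

Hence no cell is used twice, and the procedure ends with $0\le f\le t$. The resulting map $F$ has Lipschitz constant at most $\kappa\sqrt d=1/2$. □

Call a set of points *connected* if it is connected by steps of length at most one, in the original units. Let $S(W)$ be the largest size of a connected set of points in $W$ with angles in $(1/2,1)$.

**Lemma 5.** *If $d\ge3$, $z\ge z_*$ and $L\ge L_0$, then*

$$\mathbb P\big(S(W)\ge c(L/\log L)^{d-1}\big)\ge1/12 .$$

*Proof.* Work on the event of Lemma 4. The map $G(x)=x-F(x)$ is a bijection of $\mathbb R^d$. It is $\frac32$-Lipschitz and its inverse is $2$-Lipschitz.

Let $H$ be the union of the two-dimensional faces of the *coarse grid* $\ell\mathbb Z^d\cap[0,m\ell]^d$. The set $H$ is simply connected, and $G^{-1}(H)\subset[0,n)^d$. Because $d\ge3$, every point of $H$ has a coordinate in $\ell\mathbb Z$. So $G^{-1}(H)$ meets only good cells.

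Subdivide $H$ into squares of side $1/4$. Let $\Gamma$ be the graph on their corners in which any two corners of a square are adjacent. Give each vertex $y$ the angle of the representative of the cell containing $G^{-1}(y)$. Adjacent vertices correspond to equal or touching cells.

By (2), the angle increments along edges of $\Gamma$ can be taken in $[-0.35,0.35]$. Their sum around a cycle within one square is a multiple of $3$ of modulus at most $1.4$, so it vanishes. Since $H$ is simply connected, such cycles generate all cycles of $\Gamma$. The angles therefore lift to a real function $u$ on $\Gamma$ whose increments have modulus at most $0.35$.

Call the connected components of the level sets of $\lfloor2u\rfloor$ *classes*. Each square meets at most two classes. So a closed walk within one square passes between two given classes an even number of times, and the same follows for every closed walk in $\Gamma$. The adjacency graph of the classes is therefore a tree.

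Weight each class by the number of coarse vertices it contains. A centroid of this weighted tree is a class $\mathcal C$ whose removal leaves branches that each hold at most half of the $(m+1)^d$ coarse vertices.

Delete from the coarse grid all edges that contain a vertex of $\mathcal C$. Each remaining component is a single vertex or lies in one branch, so it has at most half of the vertices. By the edge isoperimetric inequality for the grid, a set of $v\le(m+1)^d/2$ vertices has at least $v/(m+1)$ boundary edges. Summing over components, we see that at least $(m+1)^{d-1}/2$ edges were deleted.

The $G$-image of a cell has diameter less than $\ell$, so it meets at most $2d$ coarse edges. Thus $\mathcal C$ corresponds to at least $(m+1)^{d-1}/(4d)$ different cells. Their representatives form a connected set with angles in one of the six arcs $[j/2,(j+1)/2)$. By rotation invariance, each of these arcs has the same probability of carrying such a set. This probability is therefore at least $1/12$. □

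### 3.4. Proof of Theorem 1

Condition on the locations and apply Lemma 2(i) with $t_{ij}=1$. For a cluster $\mathcal C$, let $w(\mathcal C,W)$ be the number of its points in $W$ with $\|\theta_i\|<1$. Then

$$\Delta(W)=\sum_{\mathcal C}\pm\,w(\mathcal C,W), \tag{4}$$

with conditionally independent symmetric signs.

Two points within distance one with angles in $(1/2,1)$ form a bond. So some cluster has $w(\mathcal C,W)\ge S(W)$. By (4), $\operatorname{Var}\Delta(W)\ge\mathbb E\,S(W)^2$, and Lemma 5 gives (a).

For (b), let $D$ be a large cube tiled by cubes $W$ of side $L$. The ratio of the two partition functions is

$$\mathbb E\,e^{h\Delta(D)}=\mathbb E\prod_{\mathcal C}\cosh\big(h\,w(\mathcal C,D)\big).$$

Use Jensen's inequality and the superadditivity of $\log\cosh$ on $[0,\infty)$. This gives

$$\log\mathbb E\,e^{h\Delta(D)}\ge\sum_W\mathbb E\log\cosh\big(hS(W)\big).$$

Choose $L$ so that the threshold in Lemma 5 equals $1/|h|$. For small $h$, we have $L_0\le L\le C|h|^{-1/(d-1)}\big|\log|h|\big|$. The pressure difference is at least $\frac1{12}L^{-d}\log\cosh1$, which is the stated bound. Since $d/(d-1)<2$, the symmetric second difference quotient diverges.

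Finally, by (4), $\operatorname{Var}\Delta(W)$ is at most the expected number of ordered pairs of points in a common connected set, the first of them in $W$. By Poisson domination and a count of paths, this is at most $3z|W|\sum_{k\ge0}(3zb_d)^k$. □

## 4. A continuum of phases

For Example 2 we can show that the symmetry is broken.

**Theorem 2.** *Consider Example 2 in dimension $d\ge2$. There is a $\zeta_*$, and for each $\zeta\ge\zeta_*$ a $z_*(\zeta)$, such that the following holds for $z\ge z_*(\zeta)$. Here $D$ is the torus of side $L=n\sigma$ with $n$ even and large, and the constants may depend on $d,\zeta,z$.*

*(a) If $d\ge3$, then $\operatorname{Var}\Delta(D)\ge cL^{2d}$. Moreover, there is an interval of positive length in which every number is the intensity of hosts of colour $0$ in some phase.*

*(b) If $d=2$, then $cL^3\le\operatorname{Var}\Delta(D)\le CL^{4-\eta}$ for some $\eta>0$.*

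The phases in (a) can thus be told apart without observing the order.

For the lower bounds, we compare a fluid with a lattice ferromagnet, in the spirit of [19]. Empty cells are handled by Wells' inequality [26], as in Dario and Garban [5].

We use Ginibre's results [18]. If the logarithm of the density of a vector $\phi$ of angles is a non-negative combination of terms $\cos k(\phi_i-\phi_j)$, up to a constant, then $\langle\cos(\phi_u-\phi_v)\rangle$ is non-negative and increasing in each coefficient. Moreover, any product of factors $\cos(\phi_i-\phi_j)\pm\cos(\phi'_i-\phi'_j)$ has a non-negative integral over $(\phi,\phi')$.

### 4.1. Integrating out the guests

A guest with pair $\{k,l\}$ interacts with at most one host of kind $k$ and at most one of kind $l$. Each of these hosts forbids an arc of length one. The arcs forbidden by hosts with angles $\theta,\theta'$ overlap in length

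$$T(\theta-\theta')=(1-\|\theta-\theta'\|)_+ .$$

Guests do not interact with each other. Integrating them out gives the exponential of $\zeta$ times the measure of the allowed guest locations, pairs and angles. By inclusion and exclusion, $N$ hosts obeying the two hard core rules have density proportional to

$$\tilde z^{\,N}\exp\Big(\sum_{i<j}J_{ij}\,T(\theta_i-\theta_j)\Big),\qquad \tilde z=ze^{-\zeta(K-1)b_d}. \tag{5}$$

Here $J_{ij}$ is $\zeta$ times the volume of the intersection of the unit balls around $x_i$ and $x_j$.

In terms of $\phi=2\pi\theta/3$,

$$T=\frac13+\sum_{k\ge1}\tau_k\cos k\phi,\qquad \tau_k=\frac23\Big(\frac{\sin(\pi k/3)}{\pi k/3}\Big)^2\ge0 .$$

So Ginibre's inequalities apply once the locations and kinds of the hosts are given.

Put $M_k(W)=\sum e^{\mathrm ik\phi_j}$, summed over the hosts in $W$. By rotation invariance and Parseval's identity,

$$\operatorname{Var}\Delta(D)=\sum_{k\ne0}|\hat g(k)|^2\,\mathbb E|M_k(D)|^2, \tag{6}$$

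where $\sum_k|\hat g(k)|^2<\infty$ and $\hat g(1)\ne0$.

### 4.2. Comparison with the XY model

Index the cells of $D$ by the discrete torus $\mathbb Z_n^d$. Let $\omega_x$ indicate that cell $x$ contains a host. Hosts in neighbouring cells are within distance one, so for them

$$\tau_1J_{ij}\ge\beta:=\tau_1\zeta b_d2^{-d}.$$

Let $\langle\cdot\rangle_\omega$ and $Z_\omega$ be the expectation and partition function for the weight $\exp(\beta\sum\omega_u\omega_v\,c_{uv})$. Here $c_{uv}=\cos(\phi_u-\phi_v)$, and the sum runs over the edges of $\mathbb Z_n^d$. Keeping one host in each occupied cell, Ginibre's inequalities give

$$\mathbb E|M_1(D)|^2\ge\mathbb E\,\Phi(\omega),\qquad \Phi(\omega)=\sum_{x,y}\omega_x\omega_y\langle c_{xy}\rangle_\omega .$$

They also show that $\Phi$ is increasing.

Condition on the locations and kinds of the hosts outside one cell. Take a location in the interior of the concentric cube of side $\sigma/2$. It is more than $\sigma/4$ away from all these hosts. By a packing bound, fewer than $K$ of them lie within distance $2$. So a host of some kind may be placed there.

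Since $T\ge0$, (5) shows that the conditional odds that the cell is occupied are at least $3\tilde z(\sigma/2)^d$. Choose $z_*(\zeta)$ so that this is at least $e^{2d\beta}$. Under the law $\nu(\omega)\propto Z_\omega$, the conditional odds that $\omega_x=1$ are at most $e^{2d\beta}$. Comparing both laws with a product measure gives $\mathbb E\,\Phi\ge\mathbb E_\nu\Phi$.

Let $\langle\cdot\rangle_{\beta/4}$ denote the XY model on $\mathbb Z_n^d$ with constant coupling $\beta/4$. Wells' inequality states that

$$\mathbb E_\nu\big[\omega_x\omega_y\langle c_{xy}\rangle_\omega\big]\ge\tfrac14\langle c_{xy}\rangle_{\beta/4}. \tag{7}$$

To see this, let primes refer to a second set of angles. Up to a positive factor, the difference of the two sides is

$$\sum_\omega\iint\big(\omega_x\omega_yc_{xy}-\tfrac14c'_{xy}\big)\exp\Big(\beta\sum\big(\omega_u\omega_vc_{uv}+\tfrac14c'_{uv}\big)\Big)\,d\phi\,d\phi'.$$

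Expand the exponential and apply repeatedly the identity

$$2(ab\pm a'b')=(a+a')(b\pm b')+(a-a')(b\mp b').$$

The integrand becomes a series with non-negative coefficients in the quantities $\omega_u\pm\frac12$ and $c_{uv}\pm c'_{uv}$. The angular integrals are non-negative by [18]. The sums $\sum_{\omega_u=0,1}(\omega_u+\frac12)^j(\omega_u-\frac12)^k$ are non-negative as well. This proves (7), and hence

$$\mathbb E|M_1(D)|^2\ge\tfrac14\sum_{x,y}\langle c_{xy}\rangle_{\beta/4}. \tag{8}$$

Take $\zeta_*$, and with it $\beta$, large. For $d\ge3$, the sum in (8) is at least $cn^{2d}$ for large even $n$, by [13].

For $d=2$, the correlations between the centre and the boundary sites of any square, computed within that square, add up to at least one. Otherwise the Lieb–Rivasseau inequality would give exponential decay, contradicting [14]; see [10]. Summing over concentric squares and using Ginibre's inequality, we find that the sum in (8) is at least $cn^3$.

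Together with (6), this proves both lower bounds of Theorem 2.

### 4.3. Construction of the phases

Let $d\ge3$ and fix a cube $W$. The quantity $M_1(D)/|D|$ is the average of the translates of $M_1(W)/|W|$. So Jensen's inequality gives $\mathbb E|M_1(W)|^2\ge c|W|^2$, with $c$ independent of $W$. By Poisson domination, this bound passes to any local limit of the torus processes.

Now let $W$ grow. By the mean ergodic theorem, some ergodic component of the limit is a phase in which the intensity $\rho(\theta)$ of hosts with angle $\theta$ satisfies $\hat\rho(1)\ne0$. The function $\rho$ exists and is bounded, again by Poisson domination.

Rotating this phase by $\alpha$ gives a phase in which hosts of colour $0$ have intensity

$$\int_0^1\rho(\theta-\alpha)\,d\theta .$$

This is a continuous function of $\alpha$. Its first Fourier coefficient is non-zero, because those of $\rho$ and $\mathbf 1_{(0,1)}$ are. Its range is therefore an interval of positive length, which completes (a).

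### 4.4. The upper bound in the plane

We combine complex translations [23] with a percolation expansion, following [15, 20].

Fix the locations and kinds of the hosts, and join two hosts by an edge if they are within distance $2$. All degrees are at most $K$, and $J_{ij}\le\zeta b_2$. By (6), it suffices to show that hosts $u,v$ at a large distance $R$ satisfy

$$\big|\big\langle e^{\mathrm ik(\phi_v-\phi_u)}\big\rangle\big|\le CR^{-\eta}\qquad\text{for all }k\ge1, \tag{9}$$

with $0<\eta\le1$. The left side vanishes unless $u$ and $v$ lie in the same component of the graph, so assume that they do.

Write $T=T_0+T_1$, where $T_0$ is a cosine polynomial and $0\le\zeta b_2T_1\le(4K)^{-2}$. Given the angles, declare the edges *open* independently, with probabilities

$$1-e^{-J_{ij}T_1(\theta_i-\theta_j)}\le(4K)^{-2}.$$

Given the open set $O$, the density of the angles is a product of factors $e^{J_{ij}T_0}$ over all edges and factors $e^{J_{ij}T_1}-1$ over the open ones.

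The second group of factors is unchanged when an open cluster is rotated, and the first group is entire. So we may translate each $\phi_j$ by $\mathrm ia_j$, for any real function $a$ that is constant on open clusters. If $|a_i-a_j|\le1$ on all edges, this yields

$$\big|\mathbb E\big[e^{\mathrm ik(\phi_v-\phi_u)}\mid O\big]\big|\le\exp\Big(-k(a_v-a_u)+C\sum_{\text{edges}}(a_i-a_j)^2\Big). \tag{10}$$

Let $\rho_e$ be the distance from $u$ to the nearer end of the edge $e$. Give $e$ length $1/\rho_e$ if it is closed and $\sqrt R\le\rho_e\le R$, and length zero otherwise. For $0<\lambda\le1$, let $a$ be $\lambda$ times the resulting path distance from $u$, and put $a=0$ off the component of $u$. The sum in (10) is then at most $C\lambda^2\log R$.

Let $\sqrt R\le2^j\le R/2$. Any self-avoiding path from $u$ to $v$ contains $N=2^{j-2}$ consecutive edges whose ends are at distances in $[2^j,2^{j+1})$ from $u$. Consider the event that some self-avoiding path of $N$ edges, starting within distance $R$ of $u$, is at least half open. Its probability is at most

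$$CR^2K^N2^N(4K)^{-N}\le CR^22^{-\sqrt R/4}.$$

So, outside an event of probability at most $C/R$, each such $j$ contributes at least $1/16$ to the length of every path from $u$ to $v$. Then $a_v-a_u\ge c\lambda\log R$. A small enough $\lambda$ in (10) gives (9). This completes the proof of Theorem 2. □

## 5. Breaking the cycle

If colour $2$ is removed from Example 1, a single rule remains: a point of colour $1$ may not arrive within distance one of an earlier point of colour $0$. This is the Widom–Rowlinson rule, imposed in one temporal direction. Write $Q_r=[-r,r]^d$.

**Theorem 3.** *Consider Example 1 with $d\ge1$, $z_2=0$ and arbitrary $z_0,z_1>0$. There are $c,C>0$, depending on $d,z_0,z_1$, with the following property. For $1\le r\le R$ and any two configurations outside $Q_R$, the two conditional laws, restricted to $Q_r$, have total variation distance at most*

$$CR^de^{-c(R-r)}.$$

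*In particular, there is exactly one Gibbs state.*

The proof rests on the identity (11) below. It resembles the balance of flows in first come first served matching [1, 22].

*Proof.* Given the points of one colour, those of the other colour form a Poisson process. The intensities are

$$\lambda_0(x,s)=z_0\,\mathbf 1\{\text{no point of colour 1 within distance one of }x\text{ has time}>s\},$$

$$\lambda_1(y,s)=z_1\,\mathbf 1\{\text{no point of colour 0 within distance one of }y\text{ has time}<s\}.$$

Call a configuration *larger* than another if it contains the other's points of colour $0$, and its own points of colour $1$ are among the other's. Resampling the two colours in turn preserves this order under the obvious coupling. This chain converges to the conditional law in $Q_R$, since each resampling draws the empty set with probability bounded away from zero.

Let $\mathbb P^+$ be the process in $Q_R$ with colour $1$ forbidden within distance one of the complement. Define $\mathbb P^-$ in the same way, with colour $0$ forbidden. By the coupling, every conditional law lies stochastically between $\mathbb P^-$ and $\mathbb P^+$.

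Let $N_a$ count the points of colour $a$, and define non-negative measures

$$\delta_0=\mathbb E^+N_0-\mathbb E^-N_0,\qquad \delta_1=\mathbb E^-N_1-\mathbb E^+N_1,\qquad \delta=\delta_0+\delta_1 .$$

On a set $U$, the law $\mathbb P^-$ and all the conditional laws are within total variation distance $\delta(U)$ of $\mathbb P^+$. So it suffices to bound $\delta(Q_r)$.

Let $B_x$ be the closed unit ball around $x$. Under either of $\mathbb P^\pm$, put

$$a(x)=z_0\,\mathbb P(N_1(B_x)>0),\qquad b(y)=z_1\,\mathbb P(N_0(B_y)>0),$$

$$J(x,y)=\mathbf 1\{|x-y|\le1\}\int_0^1\mathbb E\big[\lambda_0(x,s)\lambda_1(y,s)\big]\,ds .$$

Sum $\lambda_0(x,s)$ over the points $(y,s)$ of colour $1$ in $B_x$. Only the latest of these points contributes, so the sum is $z_0\mathbf 1\{N_1(B_x)>0\}$. Now take expectations by the GNZ formula, and argue in the same way with the earliest point of colour $0$ in $B_y$. For $x,y\in Q_{R-3}$, we obtain

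$$a(x)=\int J(x,y')\,dy',\qquad b(y)=\int J(x',y)\,dx' . \tag{11}$$

Let $2\le r\le R-3$. By (11), the pairs with both ends in $Q_r$ cancel from $\int_{Q_r}(b-a)$. For the remaining pairs, $B_x\cup B_y\subseteq Q_{r+2}\setminus Q_{r-2}$ and

$$|J^+(x,y)-J^-(x,y)|\le z_0z_1\,\delta(B_x\cup B_y).$$

Hence

$$\int_{Q_r}\big[(b^+-b^-)+(a^--a^+)\big]\le C\,\delta(Q_{r+2}\setminus Q_{r-2}). \tag{12}$$

Next, $b(y)=z_1(1-\mathbb Ee^{-I})$, where $I=\int_{B_y}\int_0^1\lambda_0(x,s)\,ds\,dx$. The variable $I$ is increasing, takes values in $[0,z_0b_d]$ and has mean $\mathbb EN_0(B_y)$. So

$$b^+(y)-b^-(y)\ge z_1e^{-z_0b_d}\,\delta_0(B_y).$$

In the same way, $a^-(x)-a^+(x)\ge z_0e^{-z_1b_d}\,\delta_1(B_x)$. The left side of (12) is therefore at least $c\,\delta(Q_{r-2})$. It follows that

$$\delta(Q_{r-2})\le\frac C{C+c}\,\delta(Q_{r+2}).$$

Iterate this inequality and use $\delta(Q_R)\le(z_0+z_1)(2R)^d$. □

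## 6. Dynamic representation

The birth-and-death process of [21, Section 4.1], with unit death rates, is reversible for $\mathbb P_D$ and converges in every bounded window. Our results show that its speed need not be uniform in the window.

The relaxation time of this process is

$$t_{\rm rel}=\sup_f\frac{\operatorname{Var}f}{\mathbb E\sum_i\big(f(\vec{\mathbf y})-f(\vec{\mathbf y}_{(-i)})\big)^2},$$

where $\vec{\mathbf y}_{(-i)}$ is the sequence without its $i$th point. For $f=\Delta(D)$, the denominator is at most $|D|\sum_az_a$. This gives the following lower bounds, with constants that depend on the activities.

**Example 1 (ctd).** Let $d\ge3$ and let all activities equal $z\ge z_*$. On a large cube of side $L$,

$$t_{\rm rel}\ge c\,L^{d-2}(\log L)^{2-2d}.$$

**Example 2 (ctd).** Under the assumptions of Theorem 2, $t_{\rm rel}\ge cL^d$ if $d\ge3$, and $t_{\rm rel}\ge cL$ if $d=2$.

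## References

[1] Adan, I., Kleiner, I., Righter, R. and Weiss, G. (2018). FCFS parallel service systems and matching models. arXiv:1805.04266.

[2] Aizenman, M. (1994). On the slow decay of O(2) correlations in the absence of topological excitations: remark on the Patrascioiu–Seiler model. *J. Stat. Phys.* **77**, 351–359.

[3] Chayes, J. T., Chayes, L. and Kotecký, R. (1995). The analysis of the Widom–Rowlinson model by stochastic geometric methods. *Comm. Math. Phys.* **172**, 551–569.

[4] Cohen-Alloro, O. and Peled, R. (2017). Rarity of extremal edges in random surfaces and other theoretical applications of cluster algorithms. arXiv:1711.00259.

[5] Dario, P. and Garban, C. (2023). Phase transitions for the XY model in non-uniformly elliptic and Poisson–Voronoi environments. arXiv:2311.16546.

[6] Dereudre, D. (2019). Introduction to the theory of Gibbs point processes. In *Stochastic Geometry*, Lecture Notes in Math. **2237**. Springer.

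[7] Dereudre, D. and Renaud-Chan, C. (2026). First-order phase transition for Gibbs point processes with saturated interactions. arXiv:2602.11078.

[8] Dirr, N., Dondl, P. W., Grimmett, G. R., Holroyd, A. E. and Scheutzow, M. (2010). Lipschitz percolation. *Electron. Commun. Probab.* **15**, 14–21.

[9] Disertori, M. and Mihailescu, M. (2026). Asymptotic long-range order for the XY-model on random geometric graphs. arXiv:2609.02618.

[10] van Engelenburg, D. and Lis, M. (2023). An elementary proof of phase transition in the planar XY model. *Comm. Math. Phys.* **399**, 85–104.

[11] van Enter, A. C. D., Külske, C. and Opoku, A. A. (2011). Discrete approximations to vector spin models. arXiv:1104.4241.

[12] Evans, M. R., Kafri, Y., Koduvely, H. M. and Mukamel, D. (1998). Phase separation in one-dimensional driven diffusive systems. *Phys. Rev. Lett.* **80**, 425–429.

[13] Fröhlich, J., Simon, B. and Spencer, T. (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Comm. Math. Phys.* **50**, 79–95.

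[14] Fröhlich, J. and Spencer, T. (1981). The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. *Comm. Math. Phys.* **81**, 527–602.

[15] Gagnebin, M. and Velenik, Y. (2014). Upper bound on the decay of correlations in a general class of O(N)-symmetric models. *Comm. Math. Phys.* **332**, 1235–1255.

[16] Georgii, H.-O. and Häggström, O. (1996). Phase transition in continuum Potts models. *Comm. Math. Phys.* **181**, 507–528.

[17] Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields. *J. Appl. Probab.* **34**, 868–881.

[18] Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16**, 310–328.

[19] Gruber, C. and Griffiths, R. B. (1986). Phase transition in a ferromagnetic fluid. *Physica A* **138**, 220–230.

[20] Ioffe, D., Shlosman, S. and Velenik, Y. (2002). 2D models of statistical physics with continuous symmetry: the case of singular interactions. *Comm. Math. Phys.* **226**, 433–454.

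[21] van Lieshout, M. N. M. (2006). Markovianity in space and time. In *Dynamics & Stochastics*, IMS Lecture Notes Monogr. Ser. **48**, 154–168.

[22] Manjrekar, M. (2018). On spatial matchings: the first-in-first-match case. arXiv:1812.03275.

[23] McBryan, O. A. and Spencer, T. (1977). On the decay of correlations in SO(n)-symmetric ferromagnets. *Comm. Math. Phys.* **53**, 299–302.

[24] Preston, C. (1976). *Random Fields*. Lecture Notes in Math. **534**. Springer.

[25] Ruelle, D. (1971). Existence of a phase transition in a continuous classical system. *Phys. Rev. Lett.* **27**, 1040–1041.

[26] Wells, D. (1977). Ph.D. thesis, Indiana University.
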